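# *Exact* Minimax Error in Matrix Completion: Missing Blocks without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which *any* algorithm can fill in a missing block of an approximately low rank matrix. No gap is assumed between the dominant and the residual singular values. If the deviation from low rank has spectral norm at most a known $\sigma_\epsilon$, ridge regression with penalty $\sigma_\epsilon^2$ has the best possible worst case guarantee, constant included. This holds in every dimension, at every identifiable rank, and in every unitarily invariant norm.

For square matrices with a square missing block and Haar distributed singular subspaces, we obtain the limiting minimax root mean squared error (**RMSE**) in closed form at all proportional ranks below the identifiability threshold. When the two subspaces may be dependent, it equals the value that Capponi and Stojnic computed for nuclear norm minimization on symmetric matrices. When the singular bases are independent and the residual singular values are bounded in mean square, it is smaller. It is then attained by a mixture of complex ridge regressions that uses neither the rank nor $\sigma_\epsilon$.

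## 1. Introduction

The classical theory of matrix completion (MC) assumes that entries are missing at random [3]. In causal panel studies they are missing by design. If several states adopt a tax in the same year, their later untaxed outcomes are never seen, and the unknown entries form a block [4]. The outcome matrix is at best close to low rank, and the size of its dominant part may be comparable to the size of the panel.

Capponi and Stojnic [1] analyzed this setting with exact constants. They considered an $n\times n$ matrix with $k\approx\beta n$ dominant singular values, the others being at most $\sigma_\epsilon$, and a missing square block of side $n-l\approx(1-\eta)n$. For nuclear norm ($\ell_1^*$) minimization they found the phase transition (PT) $\beta=\frac12-\sqrt{\eta-\eta^2}$. Below it, they computed the **RMSE** for equal left and right Haar bases.

<u>*Main challenges:*</u> That analysis concerns one algorithm, and it leaves four questions about the problem itself.

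(***i***) What is the smallest error that any algorithm can guarantee?

(***ii***) What happens between the PT of $\ell_1^*$ and the identifiability threshold $\beta=\eta$?

(***iii***) What is the answer for independent bases, which [1] treats only by simulation?

(***iv***) How much is lost when no spectral gap separates the dominant part from the rest?

The last question is the main obstacle. With a very large gap the dominant subspaces can be read from the data and the problem becomes linear. Without a gap they cannot, in general, be estimated.

<u>*Main contributions:*</u> We answer all four questions. In particular, the absence of a gap costs nothing in the minimax sense.

(***i***) Suppose the matrix lies within spectral distance $\sigma_\epsilon$ of a low rank one. We bound the error of ridge regression with penalty $\sigma_\epsilon^2$ by the principal angles of the low rank part. For every pair of subspaces and every unitarily invariant norm, no algorithm has a better guarantee (Theorem 3.3).

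(***ii***) For Haar subspaces with arbitrary dependence and every $\beta<\eta$, the limiting minimax **RMSE** is
$$\xi_{wc}=\sigma_\epsilon\sqrt{\frac{\eta\,(\eta^2-2\beta\eta+\beta)}{(1-\beta)(1-\eta)(\eta-\beta)^3}}\tag{1}$$
(Theorem 3.6). This is the quantity that [1] expresses as an integral.

(***iii***) For independent Haar bases, residual singular values of mean square at most $\sigma_\epsilon^2$, and every $\beta<\eta$, it is
$$\xi_{ind}=\frac{\sigma_\epsilon\,\eta}{(1-\beta)(\eta-\beta)}\tag{2}$$
(Theorem 3.7). One explicit estimator attains this value for all $\beta$ and $\sigma_\epsilon$ simultaneously.

(***iv***) For any mask with enough fully observed rows and columns, we find the best Frobenius guarantee expressible through the principal angles (Corollary 3.4). For cohort averages under staggered adoption, ridge regression is exactly optimal under a leverage condition (Corollary 3.5).

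### 1.1. Related prior work

Three lines of work are relevant.

(***i***) *Completion of causal panels.* Error rates and inference for block and staggered patterns are developed in [4–8], for a low rank signal plus random noise. Exact results at proportional rank are given for $\ell_1^*$ in [1] and in [2], which finds the PT $\beta=1-2\sqrt{\eta-\eta^2}$ for independent subspaces. Ridge regression is a standard imputation method in this area [9, 10]. What is new here is its exact optimality.

(***ii***) *Recovery from full rows and columns.* The closest minimax result is that of Cai, Cai and Zhang [11]. They prove upper and lower bounds in Schatten norms that agree up to constant factors, under a gap condition. In the theory of skeleton approximations, thresholded pseudoinverses give spectral norm bounds without a gap, again up to constants [12, 13]. For random bases, a factor of the form $l/(l-k)$ appears in the analysis of the randomized SVD [14]. Its square appears for cross approximations whose rows and columns are selected using the matrix [15]. Those methods need access to entries that are missing here.

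(***iii***) *Tools.* Our two-point lower bounds follow the usual pattern of optimal recovery [16]. The estimator for independent bases is inspired by rotationally invariant denoising, where Hilbert transforms and the integral of the cubed spectral density also occur [17, 18]. Lemma A.1 is a smoothed form of Voiculescu's formula for free Fisher information and of his free Cramér–Rao inequality [19].

<u>*Key highlights:*</u> Our lower bounds apply to all algorithms, and our upper bounds meet them exactly. Neither upper bound assumes anything about the strength of the dominant singular values.

## 2. Preliminaries of mathematical models

Write the ground truth as
$$X_{sol}=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad A\in\mathbb R^{l_1\times l_2},\quad D\in\mathbb R^{m_1\times m_2}.$$
We observe $Y=M\circ X_{sol}$ for a zero-one mask $M$. An *algorithm* is any measurable, possibly randomized, function of $Y$.

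We use $\|\cdot\|$ for the spectral norm, $|\cdot|$ for Euclidean length, and
$$T_k(X)=\sum_{i>k}\sigma_i(X)^2 .$$
For $W\in\mathbb R^{m_1\times m_2}$, the matrix $\widetilde W$ has $W$ in the position of $D$ and zeros elsewhere. Throughout, $k\ge1$ and $\sigma_\epsilon>0$.

### 2.1. Choice of $X_{sol}$

The deterministic model is
$$X_{sol}=\bar U\Theta\bar V^T+N,\qquad \|N\|\le\sigma_\epsilon.\tag{3}$$
Here $\bar U$ and $\bar V$ have $k$ orthonormal columns and $\Theta$ is an arbitrary $k\times k$ matrix. Every matrix with $\sigma_{k+1}\le\sigma_\epsilon$ has this form, with $\bar U,\bar V$ its leading singular vectors.

For $n\times n$ matrices we also use two classes of distributions.

* **Worst case class $\mathcal P_{wc}$.** We have $\sigma_{k+1}(X_{sol})\le\sigma_\epsilon$, and the leading $k$-dimensional left and right singular subspaces are each Haar distributed. The joint law is otherwise arbitrary.
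* **Independent class $\mathcal P_{ind}$.** We have $X_{sol}=U\,\mathrm{diag}(\sigma)V^T$ with $U,V$ independent Haar orthogonal matrices. The vector $\sigma$ is deterministic and satisfies $T_k(X_{sol})\le(n-k)\sigma_\epsilon^2$.

### 2.2. Choice of $M$

Except in Section 3.2, $M$ hides exactly the block $D$. Split $\bar U$ into its first $l_1$ rows $\bar U_1$ and the remaining rows $\bar U_2$, and split $\bar V$ likewise. Set
$$P_U^\perp=I-\bar U\bar U^T,\qquad Q_U=I-\bar U_2\bar U_2^T,$$
and define $P_V^\perp,Q_V$ in the same way. Since $Q_U$ is the lower right block of $P_U^\perp$,
$$P_U^\perp\widetilde WP_V^\perp\ \text{ and }\ Q_U^{1/2}WQ_V^{1/2}\ \text{ have the same nonzero singular values.}\tag{4}$$

We have $\lambda_{\min}(Q_U)=\sigma_k(\bar U_1)^2$. In Sections 3.1 and 3.2 we assume that $Q_U$ and $Q_V$ are invertible, which is the usual identifiability condition. Let
$$a_1\ge\dots\ge a_{m_1}\ge1,\qquad b_1\ge\dots\ge b_{m_2}\ge1$$
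be the eigenvalues of $Q_U^{-1/2}$ and $Q_V^{-1/2}$. Those exceeding one are the secants of the nonzero principal angles between the dominant subspaces and the fully observed coordinates.

In the two statistical classes we take $l_1=l_2=l$ and $m=n-l$. We let $k/n\to\beta\in[0,1)$ and $l/n\to\eta\in(0,1)$, with $\sigma_\epsilon$ fixed.

## 3. Mathematical analysis

With the scaling used in [1], our goal is to find
$$\boxed{\ \mathbf{RMSE}^*(\mathcal P)=\inf_{\hat D}\ \sup_{\mathcal P}\ \frac{n\,\big(\mathbb E\|\hat D-D\|_F^2\big)^{1/2}}{\sqrt{n-k}\,(n-l)}\ }$$

We start from an algebraic property of the ridge estimator
$$\hat D_\lambda=C(A^TA+\lambda^2I)^{-1}A^TB,\qquad\lambda>0 .$$

**Lemma 3.1** (Ridge error inequality). *For every real matrix $X=X_{sol}$ and all vectors $x=(x_1,x_2)$, $y=(y_1,y_2)$, split like its rows and columns,*
$$|x_2^T(D-\hat D_\lambda)y_2|\le\frac1{2\lambda}\sqrt{\lambda^2|x|^2+|X^Tx|^2}\ \sqrt{\lambda^2|y|^2+|Xy|^2}.\tag{5}$$

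*Proof.* By scaling we may take $\lambda=1$. Put $\Psi=(I+A^TA)^{-1}A^T$, $p=X^Tx=(p_1,p_2)$ and $q=Xy=(q_1,q_2)$. Then $C^Tx_2=p_1-A^Tx_1$ and $By_2=q_1-Ay_1$. Expressing $x_2^TDy_2$ once through $p_2$ and once through $q_2$ gives
$$2x_2^TDy_2=p_2^Ty_2+x_2^Tq_2-x_1^Tq_1-p_1^Ty_1+2x_1^TAy_1 .$$
Also $x_2^T\hat D_1y_2=(p_1-A^Tx_1)^T\Psi(q_1-Ay_1)$. Since $A-A\Psi A=\Psi^T$, subtraction gives
$$2x_2^T(D-\hat D_1)y_2=p_2^Ty_2+x_2^Tq_2+\begin{bmatrix}x_1\\p_1\end{bmatrix}^T\begin{bmatrix}2\Psi^T&2A\Psi-I\\2\Psi A-I&-2\Psi\end{bmatrix}\begin{bmatrix}y_1\\q_1\end{bmatrix}.$$

The middle matrix is orthogonal. Indeed, in singular bases of $A$ it splits into the blocks
$$\frac1{1+s^2}\begin{bmatrix}2s&s^2-1\\s^2-1&-2s\end{bmatrix},$$
one for each singular value $s$, and entries $-1$ on unpaired directions. The right side is therefore an orthogonal pairing of $(x,p)$ with $(y,q)$, and Cauchy–Schwarz gives (5). ∎

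### 3.1. The optimal deterministic guarantee

Fix a mask, and measure the error on the missing entries by a seminorm. We call a number $r$ *unimprovable at* $(\bar U,\bar V)$ if, for every algorithm and every $\rho>0$, there is a matrix such that:

* $\sigma_{k+1}\le\sigma_\epsilon$;
* its leading singular subspaces are within $\rho$ of the spans of $\bar U$ and $\bar V$;
* the algorithm's expected error on it is at least $r-\rho$.

The algorithm may depend on $k$, $\sigma_\epsilon$, $\bar U$ and $\bar V$.

**Lemma 3.2** (Large gap limit).

(a) *Let $X_t=t\bar U\Sigma\bar V^T+Z$ with $\Sigma$ invertible. As $t\to\infty$, its leading subspaces tend to those of $\bar U,\bar V$, and the residual of its rank $k$ truncation is $P_U^\perp ZP_V^\perp+O(1/t)$.*

(b) *If $W$ is supported on missing entries and $\|Q_U^{1/2}WQ_V^{1/2}\|\le\sigma_\epsilon$, then the seminorm of $W$ is unimprovable at $(\bar U,\bar V)$.*

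*Proof.* (a) Let $P_t,P_t'$ project onto the complements of the leading left and right subspaces of $X_t$. Wedin's $\sin\theta$ theorem [20] gives $\|P_t\bar U\|,\|P'_t\bar V\|=O(1/t)$. The residual is $P_tX_tP_t'=P_tZP_t'+O(1/t)$, which proves the claim.

(b) The matrices $t\bar U\bar V^T\pm c\widetilde W$, with $0<c<1$, produce the same observations. By (a) and (4), both are admissible for large $t$. By the triangle inequality, the expected error on one of them is at least the seminorm of $cW$. Let $c\to1$. ∎

**Theorem 3.3** (Exact error in every unitarily invariant norm). *For every representation* (3),
$$\boxed{\ \big\|Q_U^{1/2}(\hat D_{\sigma_\epsilon}-D)\,Q_V^{1/2}\big\|\le\sigma_\epsilon\ }\tag{6}$$
*Consequently, for every unitarily invariant norm,*
$$|||\hat D_{\sigma_\epsilon}-D|||\le\sigma_\epsilon\,|||\mathrm{diag}(a_1b_1,a_2b_2,\dots)|||.\tag{7}$$
*The right side of* (7) *is unimprovable at every $(\bar U,\bar V)$.*

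*Proof.* Given $x_2$, set $x=P_U^\perp(0,Q_U^{-1}x_2)$. Its second block is $x_2$, it is orthogonal to $\bar U$, and $|x|^2=x_2^TQ_U^{-1}x_2$. Hence $|X_{sol}^Tx|=|N^Tx|\le\sigma_\epsilon|x|$. Extend $y_2$ in the same way. Lemma 3.1 then gives
$$\big\|Q_U^{1/2}(\hat D_\lambda-D)Q_V^{1/2}\big\|\le\frac{\lambda^2+\sigma_\epsilon^2}{2\lambda},\tag{8}$$
and $\lambda=\sigma_\epsilon$ yields (6).

Thus the error equals $Q_U^{-1/2}\Gamma Q_V^{-1/2}$ with $\|\Gamma\|\le\sigma_\epsilon$. By Horn's product inequalities, its singular values are weakly majorized by $(\sigma_\epsilon a_ib_i)_i$. Ky Fan's dominance theorem gives (7); see [21] for both.

For the converse, let $f_i,g_i$ be orthonormal eigenvectors belonging to $a_i,b_i$. Apply Lemma 3.2(b) to $W=\sigma_\epsilon\sum_ia_ib_if_ig_i^T$. ∎

The estimator does not depend on $k$, $\bar U$ or $\bar V$. One may therefore minimize (7) over all representations (3) of all ranks.

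**Remark** (The choice of estimator matters). Take $2\times2$ matrices, $\sigma_\epsilon=1$, $A=s>0$, and a rule $\hat D=C\varphi(s)B$.

* Let $B=-C=\sin\theta$, $D=\cos\theta$ and $\bar U=\bar V=e_1$. As $\theta\to0$, the bound (7) forces $\varphi(s)\le\frac12$.
* Let $X_{sol}=(s+1)(1,K)^T(1,K)-e_1e_1^T$, so that $a_1b_1=1+K^2$. As $K\to\infty$, the bound (7) forces $s\le(s+1)^2\varphi(s)\le s+2$.

The first test excludes every ridge parameter $\lambda<1$. The second excludes every $\lambda>1$, and also every truncated pseudoinverse, for which $\varphi(s)\in\{0,1/s\}$.

The $\ell_1^*$ estimator also violates (7). For the orthogonal matrix $2^{-1/2}\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$ it returns $-2^{-1/2}$. Its error is $\sqrt2$, while the bound is $1$.

### 3.2. Staggered adoption and general masks

Suppose first that only a subset $\mathcal M$ of the block $D$ is missing. Let $\nu$ be the largest number of missing entries with no two in the same row or column.

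**Corollary 3.4** (General masks). *Under* (3), *filling $\mathcal M$ with the entries of $\hat D_{\sigma_\epsilon}$ gives Frobenius error at most*
$$\sigma_\epsilon\Big(\sum_{i\le\nu}a_i^2b_i^2\Big)^{1/2}.\tag{9}$$
*For every $(\bar U,\bar V)$, there is a pair with the same $a_i,b_i$ at which* (9) *is unimprovable.*

*Proof.* Let $W=\hat D_{\sigma_\epsilon}-D$, and let $W_{\mathcal M}$ be its restriction to $\mathcal M$. A nonzero minor of $W_{\mathcal M}$ contains a matching of missing entries, so $\mathrm{rank}\,W_{\mathcal M}\le\nu$. Von Neumann's trace inequality gives
$$\|W_{\mathcal M}\|_F^2=\langle W_{\mathcal M},W\rangle\le\|W_{\mathcal M}\|_F\Big(\sum_{i\le\nu}\sigma_i(W)^2\Big)^{1/2}.$$
The last factor is a unitarily invariant norm of $W$, so (7) gives (9).

For the converse, take a matching $(i_h,j_h)$, $h\le\nu$, in $\mathcal M$. Multiply $\bar U_2$ and $\bar V_2$ on the left by orthogonal matrices so that $Q_U^{-1/2}$ and $Q_V^{-1/2}$ become diagonal, with $a_h$ in position $i_h$ and $b_h$ in position $j_h$. Apply Lemma 3.2(b) to $\sigma_\epsilon\sum_ha_hb_he_{i_h}e_{j_h}^T$. ∎

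The extremal pair in this corollary is aligned with the mask. The next result needs no such alignment.

Under staggered adoption, each unit is observed for an initial run of periods. Fix a cohort observed for exactly $l_2$ periods, and a later period $j$. List first the $l_1$ units still observed in period $j$. Let $x_2$ be a unit vector supported on the cohort, and let $y_2$ be the coordinate vector of period $j$. Then $A$, $C^Tx_2$ and $By_2$ are observed, so $x_2^T\hat D_{\sigma_\epsilon}y_2$ can be computed. Put
$$\alpha=x_2^TQ_U^{-1}x_2,\qquad\gamma=y_2^TQ_V^{-1}y_2 .$$

**Corollary 3.5** (Cohort averages). *Under* (3), *we have $|x_2^T(\hat D_{\sigma_\epsilon}-D)y_2|\le\sigma_\epsilon\sqrt{\alpha\gamma}$. If $(\alpha-1)(\gamma-1)\le1$, this bound is unimprovable at $(\bar U,\bar V)$, even for algorithms that use every observed entry.*

*Proof.* The bound follows from (6). For the converse, let $f$ and $p$ be the unit vectors along $Q_U^{-1/2}x_2$ and $Q_U^{1/2}x_2$. Since $Q_U\preceq I$, the angle $\phi$ between them satisfies $\cos\phi\ge\alpha^{-1/2}$. Write
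$$f=\cos\phi\,p+\sin\phi\,p',\qquad f'=-\sin\phi\,p+\cos\phi\,p',$$
with $p'\perp p$ a unit vector. Define $g,g',q,q',\psi$ from $y_2$ in the same way, and set
$$\Gamma=fg^T-\tan\phi\tan\psi\,f'g'^T,$$
omitting the second term if an angle vanishes. The hypothesis gives $\tan\phi\tan\psi\le1$, so $\|\Gamma\|=1$.

The coefficient of $p'q'^T$ in $\Gamma$ is zero. Hence $W=\sigma_\epsilon Q_U^{-1/2}\Gamma Q_V^{-1/2}$ has the form $x_2u^T+vy_2^T$. It is supported on the cohort's rows of $D$ and on period $j$ in $D$, all of which are missing. Finally $x_2^TWy_2=\sigma_\epsilon\sqrt{\alpha\gamma}$, and Lemma 3.2(b) applies. ∎

### 3.3. Haar subspaces: the worst case

**Theorem 3.6** (Worst case minimax **RMSE**). *For $k\le l<n$,*
$$\inf_{\hat D}\sup_{\mathcal P_{wc}}\mathbb E\|\hat D-D\|_F^2=\sigma_\epsilon^2\,\mathbb E\operatorname{tr}Q_U^{-2},\tag{10}$$
*and $\hat D_{\sigma_\epsilon}$ attains the infimum. For $k>l$ the left side is infinite. With $\xi_{wc}$ as in* (1),
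$$\boxed{\ \mathbf{RMSE}^*(\mathcal P_{wc})\to\xi_{wc}\quad\text{for every }\beta<\eta\ }$$

*Proof.* **1) Upper bound.** By (7), the squared error is at most
$$\sigma_\epsilon^2\sum_ia_i^2b_i^2\le\tfrac12\sigma_\epsilon^2\big(\operatorname{tr}Q_U^{-2}+\operatorname{tr}Q_V^{-2}\big).$$
Its expectation involves only the two marginal laws.

**2) Lower bound.** Fix $\rho\in(0,1)$ and a compact set $\mathcal K$ of subspaces on which $Q_U$ is invertible. For $\bar U\in\mathcal K$ put
$$X_\pm=t\bar U\bar U^T\pm(1-\rho)\sigma_\epsilon\widetilde{Q_U^{-1}} .$$
These symmetric matrices produce the same observations. By Lemma 3.2(a) and (4), they satisfy $\sigma_{k+1}\le\sigma_\epsilon$ for large $t$, uniformly on $\mathcal K$.

Their leading subspaces $\phi_\pm(\bar U)$ are smooth in $(\bar U,1/t)$ near $\mathcal K\times\{0\}$, and $\phi_\pm$ is the identity at $1/t=0$. For large $t$, each $\phi_\pm$ is therefore injective on $\mathcal K$ with Jacobian at least $1-\rho$. It follows that $\phi_\pm$ maps the measure $(1-\rho)\,\mathrm{Haar}|_{\mathcal K}$ to a measure dominated by Haar measure.

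Supply the remaining mass with rank $k$ projection matrices. This gives two laws in $\mathcal P_{wc}$. The average of any algorithm's risks under these laws is at least
$$(1-\rho)^3\sigma_\epsilon^2\,\mathbb E\big[\operatorname{tr}Q_U^{-2}\,\mathbf 1_{\mathcal K}\big].$$
Letting $\rho\to0$ and enlarging $\mathcal K$ proves (10).

If $k>l$, the span of $\bar U$ contains a unit vector $w$ supported on the last $m$ coordinates. The matrices $\bar U\bar U^T$ and $\bar U\bar U^T+tww^T$ have the same subspaces and the same observations for all $t>0$. The minimax risk is then infinite.

**3) The limit.** Realize $\bar U$ as the span of a standard Gaussian $n\times k$ matrix with row blocks $G_1,G_2$, and put $H=(G_1^TG_1)^{-1}$. The Woodbury identity gives
$$Q_U^{-1}=I+G_2HG_2^T.\tag{11}$$
Averaging over $G_2$ yields
$$\mathbb E\operatorname{tr}Q_U^{-2}=m\,\mathbb E(1+\operatorname{tr}H)^2+m(m+1)\,\mathbb E\operatorname{tr}H^2 .$$
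For $d=l-k>3$, the inverse Wishart moments [22] are
$$\mathbb E\operatorname{tr}H=\frac k{d-1},\qquad \mathbb E\operatorname{tr}H^2=\frac{k(l-1)}{d(d-1)(d-3)},\qquad \mathbb E(\operatorname{tr}H)^2=\frac{k(k(d-2)+2)}{d(d-1)(d-3)}.$$
Therefore
$$\frac1m\mathbb E\operatorname{tr}Q_U^{-2}\to\frac{\eta^2}{(\eta-\beta)^2}+\frac{(1-\eta)\beta\eta}{(\eta-\beta)^3}=\frac{\eta(\eta^2-2\beta\eta+\beta)}{(\eta-\beta)^3}.$$
Multiplying by $\sigma_\epsilon^2n^2/((n-k)m)$ gives $\xi_{wc}^2$ in the limit. ∎

The integral in [1] is the second inverse moment of the limiting spectrum of $Q_U$, so (1) is its closed form.

Representation (11) also makes Corollary 3.5 explicit. For Haar subspaces at proportional sizes, $\alpha-1$ and $\gamma-1$ concentrate at $k/(l_1-k)$ and $k/(l_2-k)$. The leverage condition then holds with probability tending to one if $\lim(k/l_1+k/l_2)<1$.

### 3.4. Haar bases: the independent case

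For independent bases we average ridge estimators over *complex* penalties. Let $s_1,\dots,s_l$ be the singular values of $A$. Put $\delta=1/\log n$ and $z=t+i\delta$ for real $t$. Define
$$g(z)=\frac1l\sum_{j=1}^l\frac z{s_j^2-z^2},\qquad w(t)=\big(\operatorname{Im}g(z)-\delta^2\big)_+\,g(z)^2,$$
$$\hat D^{mix}=\frac{\int w(t)\,C(A^TA-z^2I)^{-1}A^TB\,dt}{\int w(t)\,dt},\tag{12}$$
with $\hat D^{mix}=0$ if the denominator vanishes. The change $t\mapsto-t$ conjugates both integrands, so $\hat D^{mix}$ is real. Computing it takes one SVD and $l+1$ scalar integrals.

**Theorem 3.7** (Minimax **RMSE** for independent bases). *Let $\beta<\eta$. Uniformly over $\mathcal P_{ind}$,*
$$\mathbb E\|\hat D^{mix}-D\|_F^2\le\left(\frac{(n-l)\,l}{(n-k)(l-k)}\right)^2T_k(X_{sol})+o(n).\tag{13}$$
*Conversely, for $k\le l-2$, every algorithm satisfies*
$$\sup_{\mathcal P_{ind}}\mathbb E\|\hat D-D\|_F^2\ge\frac{(n-k)\sigma_\epsilon^2}{(n-k)^2+2}\left(\frac{(n-l)(l-1)}{l-k-1}\right)^2,\tag{14}$$
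*and for $l\le k<n$ this supremum is infinite. Hence, with $\xi_{ind}$ as in* (2),
$$\boxed{\ \mathbf{RMSE}^*(\mathcal P_{ind})\to\xi_{ind}\quad\text{for every }\beta<\eta\ }$$

*Proof.* Appendix A proves (13) and Appendix B proves the lower bounds. After scaling, both (13) and (14) tend to $\xi_{ind}^2$ when $T_k=(n-k)\sigma_\epsilon^2$. ∎

### 3.5. Interpretation of the results

In both classes, the least favorable matrices can be taken to have a very large gap. The two upper bounds show that closing the gap never makes the problem harder, for different reasons.

In the worst case class, Lemma 3.1 hides the whole spectrum of $A$ inside an orthogonal matrix. In the independent class, the risk is controlled by the reciprocal of the integral of the cubed spectral density. The dominant singular values can only increase that integral, wherever they lie.

The two values satisfy
$$\frac{\xi_{wc}^2}{\xi_{ind}^2}=\frac{1-\beta}{1-\eta}\left(1+\frac{\beta(1-\eta)}{\eta(\eta-\beta)}\right)>1 .$$
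Both are finite up to $\beta=\eta$. They diverge there at the rates $(\eta-\beta)^{-3/2}$ and $(\eta-\beta)^{-1}$.

## 4. Numerical values

Table 1 evaluates (1) and (2) at $\eta=0.9$. We ran no new simulations. The last row is quoted from [1], where $n=40$, so its comparison with our limits is only indicative.

**Table 1.** **RMSE**$/\sigma_\epsilon$ at $\eta=0.9$.

| $\beta$ | 0.05 | 0.1 | 0.15 | 0.2 | 0.5 | 0.7 |
|---|---|---|---|---|---|---|
| Minimax, worst case | 3.446 | 3.776 | 4.161 | 4.617 | 10.74 | 30.62 |
| Minimax, independent bases | 1.115 | 1.250 | 1.412 | 1.607 | 4.50 | 15.00 |
| $\ell_1^*$, independent bases, simulated in [1] | 2.33 | 2.66 | 3.18 | 3.73 | – | – |

The first row agrees with the theoretical values tabulated in [1], except that [1] prints 3.755 at $\beta=0.1$. The last two columns lie beyond both PTs of $\ell_1^*$, which are at $\beta=0.2$ and $\beta=0.4$.

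## 5. Conclusion

We determined the exact minimax error of block completion for approximately low rank matrices, without a spectral gap. Under a spectral norm bound on the residual, ridge regression attains it in finite dimensions. Under a mean square bound with independent Haar bases and a square block, the mixture (12) attains it asymptotically.

Two questions remain open. The first is the exact **RMSE** for staggered masks under Haar subspaces, where Corollary 3.4 gives only an upper bound. The second is the minimax value for independent bases when every residual singular value is at most $\sigma_\epsilon$. The bound (13) applies to that smaller class, but our lower bound (14) does not.

## Appendix A. Proof of the upper bound in Theorem 3.7

### A.1. Spectral considerations

Let $\mu$ be a symmetric probability measure with finite support, and let $g(z)=\int(x-z)^{-1}d\mu(x)$. If $\mu$ is uniform on the numbers $\pm s_j$, this is the function used in (12). On the line $z=t+i\delta$, write $g=f+ip$. Then $p=\pi K_\delta*\mu$, where $K_\delta$ is the Cauchy density of scale $\delta$. The function $p$ is even and $f$ is odd. Put
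$$\Phi=\int p^3\,dt,\qquad h_0(s)=\int p(t)\,\frac s{s^2-z^2}\,dt .$$

**Lemma A.1.**

(a) $\int p\,g^2\,dt=-\frac23\Phi$.

(b) *The function $h_0$ is real, and $\int h_0^2\,d\mu\le\frac\pi3\Phi$.*

(c) *If $\mu\ge\theta\mu_0$ for some $\theta>0$ and a probability measure $\mu_0$ with second moment $v$, then*
$$\frac{3\pi}{4\Phi}\le\frac{(\sqrt v+4\delta)^2}{\theta^3}.$$

*Proof.* (a) Closing the contour in the upper half plane gives $\int g^3dt=0$. Taking imaginary parts yields $\int f^2p=\Phi/3$. Since $\int fp^2=0$ by parity, $\int pg^2=\int f^2p-\Phi=-2\Phi/3$.

(b) For $\operatorname{Im}\zeta>0$, residues give $\int p(t)(t-\zeta)^{-1}dt=\pi g(\zeta+i\delta)$. Partial fractions and the evenness of $p$ then give
$$h_0(s)=-\pi\operatorname{Re}g(s+2i\delta)=-\pi(K_\delta*f)(s).$$
By Jensen's inequality, $\int h_0^2d\mu\le\pi^2\int(K_\delta*f^2)\,d\mu=\pi\int f^2p=\pi\Phi/3$.

(c) Let $R=2\sqrt v+8\delta$ and $\psi(x)=(R^2-x^2)_+$. The function $\psi(x)+x^2$ is convex and $0\le\psi\le R^2$, so
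$$\tfrac12\big(\psi(x+y)+\psi(x-y)\big)\ge\psi(x)-\min(y^2,R^2).$$
Averaging over $y$ with density $K_\delta$ gives $K_\delta*\psi\ge\psi-2R\delta$. Since also $K_\delta*\psi\ge0$,
$$\int\psi p\,dt\ge\pi\theta(R^2-v-2R\delta)\ge\tfrac34\pi\theta R^2 .$$
Hölder's inequality gives $(\int\psi p)^3\le\Phi\,(\int\psi^{3/2})^2=\Phi\,(3\pi R^4/8)^2$. Thus $\Phi\ge3\pi\theta^3/R^2$. ∎

**Lemma A.2.** *Let $A_+$ be a fixed $r\times r$ submatrix of $X_{sol}$, with $r>k$. Under any law in $\mathcal P_{ind}$,*
$$\mathbb E\,T_k(A_+)\le\Big(\frac{r-k}{n-k}\Big)^2T_k(X_{sol}).$$

*Proof.* Let $X_1$ consist of the $r$ chosen rows. Then $T_k(X_1)$ is the minimum of $\|P_{\mathcal Z}X_1\|_F^2$ over subspaces $\mathcal Z\subset\mathbb R^r$ of dimension $r-k$, where $P_{\mathcal Z}$ is the orthogonal projection.

In the left singular basis of $X_{sol}$, the span of the chosen coordinates is a uniformly random $r$-dimensional subspace. Its intersection with the span of the last $n-k$ singular vectors is a uniformly random $(r-k)$-dimensional subspace of that span. Using this intersection as $\mathcal Z$ gives
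$$\mathbb E\,T_k(X_1)\le\frac{r-k}{n-k}\,T_k(X_{sol}).$$
Given $U$, the law of $X_1$ is invariant under right rotations. The same argument therefore applies to its columns. ∎

### A.2. The error at one entry

Fix a missing entry $d$. Let $c^T$ and $b$ be the corresponding row of $C$ and column of $B$. Put $r=l+1$ and
$$A_+=\begin{bmatrix}A&b\\c^T&d\end{bmatrix},\qquad e(z)=d-c^T(A^TA-z^2I)^{-1}A^Tb .$$
The error of (12) at this entry is $d-\hat d=\int we\big/\int w$.

We condition on the singular values of $A_+$, now denoted $s_1,\dots,s_r$. The law of $A_+$ is invariant under rotations on both sides. We may thus take the last rows $x,y$ of its singular vector matrices to be independent and uniform on the unit sphere.

Let $g_+,p_+,w_+$ and $\Phi$ be formed from $A_+$. Below, $L^q$ norms are conditional and $\tilde O$ hides powers of $\log n$. All estimates are uniform in the singular values.

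**1) Replacing the weights.** The symmetric dilation $\mathcal A_+=\left[\begin{smallmatrix}0&A_+\\A_+^T&0\end{smallmatrix}\right]$ contains that of $A$ as a principal submatrix with two fewer indices. By interlacing, their spectral distribution functions differ by $O(1/n)$. Integration by parts gives $|g-g_+|=O(1/(n\delta))$.

For large $n$, both $w$ and $w_+$ therefore vanish outside
$$\mathcal T=\{t:p_+(t)\ge\delta^2/2\},$$
and $|w-w_+|=\tilde O(1/n)$. Since $\int p_+=\pi$, the set $\mathcal T$ has length at most $2\pi/\delta^2$.

**2) Linearizing $e(z)$.** Let $\mathcal G$ be the $2\times2$ submatrix of $(\mathcal A_+-z)^{-1}$ on the two added indices. By the Schur complement formula, $e(z)=(\mathcal G^{-1})_{12}$. Moreover,
$$\mathcal G_{11}=\sum_j\frac{x_j^2\,z}{s_j^2-z^2},\qquad \mathcal G_{22}=\sum_j\frac{y_j^2\,z}{s_j^2-z^2},\qquad \mathcal G_{12}=\sum_j\frac{x_jy_j\,s_j}{s_j^2-z^2}.$$
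The coefficients have modulus at most $1/\delta$, and $\Delta=\mathcal G-g_+I$ has mean zero. Lévy's concentration inequality on the sphere gives
$$\mathbb P(\|\Delta\|>u)\le C_0e^{-c_0n\delta^2u^2}\tag{15}$$
with positive constants $c_0,C_0$.

Fix $t\in\mathcal T$, so that $|g_+|\ge\delta^2/2$. On the event $\|\Delta\|\le\delta^2/4$, the Neumann series gives
$$|g_+^2e+\mathcal G_{12}|\le4\|\Delta\|^2/\delta^2 .$$

By (15), the complementary event has probability smaller than every power of $1/n$. A polynomial bound on $\|e\|_{L^4}$ is enough to discard it. We have $|e|\le1/\lambda_{\min}(\operatorname{Im}\mathcal G)$, where
$$\operatorname{Im}\mathcal G=\frac12\sum_{j,\pm}\operatorname{Im}\frac1{\pm s_j-z}\begin{bmatrix}x_j\\\pm y_j\end{bmatrix}\begin{bmatrix}x_j\\\pm y_j\end{bmatrix}^T .$$
The $2r$ scalar weights lie in $(0,1/\delta]$ and have average $p_+\ge\delta^2/2$. At least $r\delta^3/2$ of them therefore exceed $\delta^2/4$. For large $n$, we can keep twenty of these with a common sign.

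Write $x,y$ as normalized standard Gaussian vectors $x',y'$. Then
$$|e|\le\frac{8\max(|x'|^2,|y'|^2)}{\delta^2\,\lambda_{\min}(S)},$$
where $S$ is a $2\times2$ Wishart matrix with twenty degrees of freedom. Since $\mathbb E\lambda_{\min}(S)^{-8}<\infty$, we get $\|e\|_{L^4}=\tilde O(n)$. Altogether, uniformly on $\mathcal T$,
$$\|g_+^2e+\mathcal G_{12}\|_{L^2}=\tilde O(1/n),\qquad\|e\|_{L^2}=\tilde O(n^{-1/2}).$$

**3) Integrating.** Steps 1 and 2 and Minkowski's inequality give, in $L^2$,
$$\int we\,dt=-\sum_jx_jy_jh(s_j)+\tilde O(1/n),\qquad h(s)=\int(p_+-\delta^2)_+\frac s{s^2-z^2}\,dt .$$
The sum has second moment $r^{-2}\sum_jh(s_j)^2$.

It remains to remove the cutoff. We have $\int\min(p_+,\delta^2)^2\le\pi\delta^2$. Both $g_+$ and $s/(s^2-z^2)$ have squared $L^2(dt)$ norm at most $\pi/\delta$. Hence
$$|h-h_0|\le\pi\sqrt\delta,\qquad\Big|\int w_+-\int p_+g_+^2\Big|\le\pi\delta .$$
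Parts (a) and (b) of Lemma A.1 now yield
$$\sqrt r\,\Big\|\int we\Big\|_{L^2}\le\sqrt{\pi\Phi/3}+o(1),\qquad\int w=-\tfrac23\Phi+o(1).\tag{16}$$

**4) Using approximate low rankness.** Apply Lemma A.1(c) to the $r-k$ smallest singular values of $A_+$, with
$$\theta=1-k/r,\qquad v=T_k(A_+)/(r-k).$$
Since $T_k(A_+)\le T_k(X_{sol})$ and $\beta<\eta$, the number $v$ is bounded and $\theta$ is bounded away from zero. So $\Phi$ is bounded below by a positive constant. In particular, the denominator in (12) is nonzero for large $n$. By (16),
$$r\,\|d-\hat d\|_{L^2}^2\le(1+o(1))\frac{3\pi}{4\Phi}\le\frac v{\theta^3}+o(1).$$
Averaging over the singular values with Lemma A.2 gives
$$\mathbb E(d-\hat d)^2\le\frac{r^2}{(r-k)^2(n-k)^2}\,T_k(X_{sol})+o(1/n).$$
Sum over the $(n-l)^2$ missing entries and use $r/(r-k)\le l/(l-k)$. This proves (13). ∎

## Appendix B. Proof of the lower bound in Theorem 3.7

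Let $k\le l$ and $\tau^2=(n-k)\sigma_\epsilon^2$. For $t>\tau$, draw $X$ uniformly, with respect to Lebesgue measure, from
$$\mathcal S_t=\{X:\ t<\sigma_k(X)\le\sigma_1(X)<2t,\ \ T_k(X)\le\tau^2\}.$$
This law is invariant under rotations on both sides, so it is a mixture of laws in $\mathcal P_{ind}$. Its Bayes risk is thus a lower bound on the minimax risk.

**1) The prior.** Under Lebesgue measure, the singular values have density proportional to $\prod_{i<j}|\sigma_i^2-\sigma_j^2|$. We may therefore write $X=U\,\mathrm{diag}(t\Sigma,Z)V^T$. Here $U,V$ are independent Haar matrices, independent of the diagonal matrix $\Sigma$ and the square matrix $Z$. The pair $(\Sigma,Z)$ has density proportional to
$$\prod_{i<j\le k}|\Sigma_i^2-\Sigma_j^2|\ \prod_{i\le k}\det\big(\Sigma_i^2I-Z^TZ/t^2\big)$$
on $(1,2)^k\times\{\|Z\|_F<\tau\}$. As $t\to\infty$, this converges uniformly to a density under which $Z$ is uniform on the ball. Put $N=U\,\mathrm{diag}(0,Z)V^T$.

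**2) The posterior.** Fix $(U,V,\Sigma,Z)$ with $Q_U,Q_V$ invertible. Given the observations, the posterior is uniform on $D+\mathcal W_t$, where
$$\mathcal W_t=\{W:X+\widetilde W\in\mathcal S_t\}.$$
The error of the posterior mean is the centroid of $\mathcal W_t$.

These sets stay bounded as $t\to\infty$. To see this, let $X+\widetilde W\in\mathcal S_t$ have leading right singular vectors $\bar V'$ and residual $N'$. Then
$$P_U^\perp\widetilde WP_{V'}^\perp=P_U^\perp(N'-N)P_{V'}^\perp,$$
so $\|Q_U^{1/2}WQ_{V'}^{1/2}\|_F\le2\tau$ by (4). The two matrices share the block $A$, which gives
$$t\,\sigma_k(\bar U_1)\sigma_k(\bar V_1)-\tau\le\sigma_k(A)\le2t\,\sigma_k(\bar V_1')+\tau .$$
Thus $\lambda_{\min}(Q_{V'})$ is bounded below for large $t$, and $W$ is bounded.

By Lemma 3.2(a), the indicator of $\mathcal W_t$ converges almost everywhere to that of the ellipsoid
$$\{W:\|N+P_U^\perp\widetilde WP_V^\perp\|_F\le\tau\},$$
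which has nonempty interior. By dominated convergence, the centroids converge to its center
$$W_0=-Q_U^{-1}N_{22}Q_V^{-1},$$
where $N_{22}$ is the lower right block of $N$.

**3) The risk.** Under the limiting law, the entries of $Z$ are uncorrelated with variance $\tau^2/((n-k)^2+2)$. Fatou's lemma shows that the lower limit of the Bayes risks is at least
$$\mathbb E\|W_0\|_F^2=\frac{\tau^2}{(n-k)^2+2}\,\big(\mathbb E\operatorname{tr}Q_U^{-1}\big)^2 .$$
By (11), $\mathbb E\operatorname{tr}Q_U^{-1}=(n-l)(l-1)/(l-k-1)$ when $k\le l-2$. This proves (14).

For $k=l$ the same expectation is infinite. For $k>l$, the prior built with rank $l$ and the same $\tau$ is still admissible, because $T_k\le T_l$. The minimax risk is then infinite as well. ∎
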